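# Inertial Best Response to Average Congestion Is Reliable Only for Affine Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed joint strategy fictitious play of Swenson, Eksin, Kar and Ribeiro, players respond to the cost of the average congestion instead of the average cost. This note determines when that substitution is harmless. If the perceived cost is affine in the load and the game has no ties, play settles at a pure Nash equilibrium in time linear in the memory length. For every other monotone perceived cost that is continuous near the integers, there is a dominance-solvable congestion game in which settling takes exponential time on every network, and may never happen under full memory. Linear costs evaluated at rounded loads fall in the second class. Moreover, any game with enough actions can be given such a trap by adding resources that change payoffs only by constants. A variant with messages of the same dimension converges in linear time for all costs.

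## I. Introduction

This note concerns agents who seek a pure Nash equilibrium (NE) of a congestion game while exchanging one number per resource over a network. Drivers choosing routes are a typical example. They cannot follow each other individually, but they can learn the time-averaged load on each road.

In joint strategy fictitious play (JSFP) with inertia [2], each player responds to the time average of the *costs* of her actions. The distributed JSFP algorithm of Swenson, Eksin, Kar and Ribeiro [1, Sec. V] instead averages the *loads*, rounds them, and evaluates costs at the result. They prove almost sure convergence when the average has a fixed memory length $1/\alpha$. Their argument waits for inertia to freeze play for a number of rounds of order $1/\alpha$, after which the two kinds of average nearly agree. It does not describe what happens between these exponentially rare events.

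We ask for which cost functions the cost of the average load can replace the average cost. The contributions are as follows.

1. Affine functions are the only ones. Every other function in a broad class admits settling times $e^{\Theta(1/\alpha)}$, and nonconvergence under full memory (Theorem 5).
2. The failure cannot be seen in the payoffs. Every game with enough actions has a payoff-equivalent representation in which play can be trapped in a cycle through prescribed actions (Theorem 6).
3. Rounding before averaging gives expected settling time $O(1/\alpha)$ for arbitrary costs (Theorem 12).

We briefly compare with earlier work. The paper [2] proves convergence of centralized JSFP with inertia in potential games without ties, under both fading and full memory. Our positive result adapts its argument to imperfect information. The work [3] introduces best response to average congestion and proves convergence in a road-pricing model that is linear in the congestion; see also [4]. The work [5] extends inertial fictitious play to random networks. The lower bounds in [6], [7] grow with the size of a potential game, whereas our game is fixed and the memory grows. Fictitious play with payoffs that are nonlinear in beliefs is studied for two-action games in [8]. Affine costs also characterize the existence of exact potentials in weighted congestion games [9]. Our games are unweighted and always have a potential, so the obstruction here is of a different kind. We know of no earlier characterization for learning from average congestion.

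Section II fixes notation and Section III states the main results. Section IV proves convergence, and Section V constructs the traps. Section VI gives two small examples, and Section VII concludes.

## II. Preliminaries

A congestion game has players $1,\dots,n$, a finite set of resources, and finite action sets $\mathcal A_i$. Each action uses a set of resources, possibly empty. Let $N_r(\cdot)$ count the users of resource $r$ among the listed actions, and let $c_r(k)$ be the cost of $r$ with $k$ users. Player $i$ minimizes
$$C_i(a)=\sum_{r\in a_i}c_r\big(1+N_r(a_{-i})\big).$$
By Rosenthal's potential [10], a sequence of strictly improving unilateral moves never revisits a joint action.

**Assumption 1.** The weight matrix $W=(w_{ik})$ of the communication network is doubly stochastic, irreducible and aperiodic.

This assumption is in force throughout. With $J=\mathbf 1\mathbf 1^T/n$, it gives $\|W^k-J\|=O(\lambda^k)$ for some $\lambda\in(0,1)$.

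**Assumption 2** (no ties). $C_i(b,a_{-i})\ne C_i(b',a_{-i})$ for all $i$, all $a_{-i}$ and all $b\neq b'$.

We consider *fading memory*, $\alpha_t=\alpha\in(0,1)$, and *full memory*, $\alpha_t=1/t$. Let $\Psi(b)$ be the point mass at $b$. The empirical distribution of player $i$ is
$$f_{i,1}=\Psi(a_{i,1}),\qquad f_{i,t}=(1-\alpha_t)f_{i,t-1}+\alpha_t\Psi(a_{i,t}).$$
Let $\zeta_{i,t}(r)$ be the weight that $f_{i,t}$ puts on actions using $r$.

All our algorithms are inertial. After round $t$, player $i$ holds a perceived cost $V_{i,t}(b)$ for each action $b$. With probability $1-\rho$, independently of everything else, she *revises* by choosing a minimizer of $V_{i,t}$, with ties broken arbitrarily. Otherwise she repeats her action. The constant $\rho\in(0,1)$ is fixed.

The *settling time* $\tau\in[1,\infty]$ is the first round from which play stays at a single pure NE.

## III. Best Response to Average Congestion

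### A. The Algorithm

Average loads are not integers, so costs must be extended. Let $g_r:\mathbb R\to\mathbb R$ satisfy $g_r(k)=c_r(k+1)$ for integers $k\ge0$. The choice in [1] is
$$g_r(z)=c_r(1+P(z)),\qquad P(z)=\max\{0,\lfloor z+\tfrac12\rfloor\}.$$
Other natural choices are linear interpolation, or a polynomial formula for $c_r$.

**Algorithm 3.** Set $\hat\zeta^i_1=\zeta_{i,1}$ and
$$\hat\zeta^i_{t+1}=\sum_k w_{ik}\big(\hat\zeta^k_t+\zeta_{k,t+1}-\zeta_{k,t}\big).$$
Player $i$ estimates the load of the others by $z_{i,t}=n\hat\zeta^i_t-\zeta_{i,t}$, and uses $V_{i,t}(b)=\sum_{r\in b}g_r(z_{i,t}(r))$.

For each resource, stacking over the players gives
$$\hat\zeta_t-J\zeta_t=(W^{t-1}-J)\zeta_1+\sum_{u=2}^t(W^{t-u+1}-J)(\zeta_u-\zeta_{u-1}).$$
The $u$th increment has entries of size at most $\alpha_u$. Hence, along every history,
$$\Big|z_{i,t}(r)-\sum_{j\ne i}\zeta_{j,t}(r)\Big|=O(\lambda^t+\alpha_t).\tag{1}$$

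The factor $n$ is not printed in [1], but it is needed because the recursion tracks a mean and not a sum. Also, [1] enters each action into $\zeta$ one round later. This preserves (1), which is the only property of the estimates used in Theorems 5 and 6.

### B. Main Results

**Assumption 4.** The function $g:\mathbb R\to(0,\infty)$ is nondecreasing, right-continuous, constant on $(-\infty,0]$, and continuous on a neighborhood of each integer.

A *$g$-game* is a congestion game in which each $g_r$ is a nonnegative multiple of $g$. We call the multiple the *weight* of $r$.

**Theorem 5.** *Let $g$ satisfy Assumption 4, and consider Algorithm 3.*

*(i) Suppose $g$ is affine on $[0,\infty)$. In every $g$-game without ties, for every $W$, $\rho$ and initial joint action, $E\tau=O(1/\alpha)$ as $\alpha\to0$. Under full memory, $\tau<\infty$ almost surely.*

*(ii) Suppose $g$ is not affine on $[0,\infty)$. Then there are a $g$-game without ties, solvable by iterated strict dominance, and an initial joint action with the following property. For every $W$ and $\rho$ there is $c>0$ such that, for all small $\alpha$,*
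$$\mathbb P\big(\tau>e^{c/\alpha}\big)\ge1-e^{-c/\alpha}.$$
*Under full memory, $\mathbb P(\tau=\infty)>0$.*

Part (ii) is derived from the next theorem. An *opening* is a prescribed finite sequence of joint actions, during which all other variables are updated as usual.

**Theorem 6.** *Let $n\ge2$, and let $g$ satisfy Assumption 4 and not be affine on $(0,n-1)$. There is $K=K(g,n)$ with the following property.*

*Let $\Gamma$ be any $n$-player $g$-game in which $K$ actions of each player have been designated and cyclically ordered. Resources can be added to $\Gamma$ to form a $g$-game $\Gamma'$ such that:*

*(a) each player's costs in $\Gamma'$ and $\Gamma$ differ by a constant;*

*(b) for every $W$ and $\rho$ there is $c>0$ such that, for small $\alpha$ and after a suitable opening, Algorithm 3 in $\Gamma'$ rotates through the designated actions for $e^{c/\alpha}$ rounds with probability at least $1-e^{-c/\alpha}$;*

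*(c) under full memory, after a suitable opening, it rotates forever with probability at least $1/2$.*

Rotation is defined in Section V-C. A rotating player uses only designated actions and visits them in order, apart from brief hesitation between consecutive ones. These actions may all be strictly dominated. The choice $g=1+P$ shows that the theorem applies to the algorithm of [1] with two players and linear costs.

**Remark 7.** The exponential order is exact. In a $g$-game without ties, repeating a joint action for $T=O(1/\alpha)$ rounds makes perceived and true best responses agree. The absorption argument of [1, Sec. III-B] then gives $E\tau\le e^{O(T)}$.

## IV. Convergence When Costs Are Averaged

### A. A Sufficient Condition

The following condition says that perceived costs behave like averaged costs, up to an error of one step size.

**Condition 8.** There is $D$, independent of $\alpha$, such that $|V_{i,t}(b)|\le D$ and the following holds. If $t\alpha_t\ge1$ and $a_{t+1}=\dots=a_{t'}=a$, then
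$$\big|V_{i,t'}(b)-\pi V_{i,t}(b)-(1-\pi)C_i(b,a_{-i})\big|\le D\alpha_t,\tag{2}$$
where $\pi=\pi(t,t')=\prod_{u=t+1}^{t'}(1-\alpha_u)$.

**Theorem 9.** *Under Assumption 2 and Condition 8, $E\tau=O(1/\alpha)$ as $\alpha\to0$, and $\tau<\infty$ almost surely under full memory.*

The proof uses an idea from [2]: while all regrets are of the order of one step, a bounded pause turns every revision into a true improvement. Put
$$R_t=\max_i\big[V_{i,t}(a_{i,t})-\min_bV_{i,t}(b)\big].$$
Define *intrinsic time* by $s_1=0$ and $s_t=s_{t-1}-\log(1-\alpha_t)$, so that $\pi(t,t')=e^{s_t-s_{t'}}$.

**Lemma 10.** *For each $B$ there are positive constants $B',q,S,\bar\alpha$ with the following property. Suppose $R_t\le B\alpha_t$ and $1/t\le\alpha_t\le\bar\alpha$. With conditional probability at least $q$, one of the following occurs within intrinsic time $S$:*

- *a history is reached after which a pure NE is surely played forever;*
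- *the first change of action is a strictly improving unilateral move, and in the round $t''$ of that move $R_{t''}\le B'\alpha_{t''}$.*

*Proof.* Let $a=a_t$, and let $\Delta>0$ be the smallest of the cost differences in Assumption 2. Choose an integer $L$ with $L\Delta/2>B+2D$. For small $\bar\alpha$, every $u\ge t$ satisfies $1-\pi(u,u+L)\ge L\alpha_u/2$ and $\alpha_{u+L+1}\ge\alpha_u/2$. By (2), perceived costs change by $O(\alpha_u)$ from round $u$ to the next.

With probability $\rho^{nL}$, nobody revises at the next $L$ opportunities. Let $b$ be a worse reply to $a_{-i}$ than $a_i$. At every round $u\ge t+L$ up to which $a$ has persisted,
$$V_{i,u}(b)-V_{i,u}(a_i)\ge-B\alpha_t+L\Delta\alpha_t/2-2D\alpha_t>0.\tag{3}$$
Let $t'\ge t+L$ be the first round in which some $a_i$ is not the unique minimizer of $V_{i,t'}$. Play surely stays at $a$ through round $t'$. If $a$ is a NE, then $t'=\infty$ by (3), which is the first alternative.

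Otherwise some player $i$ has a better reply $b$, and (2) gives
$$V_{i,u}(b)-V_{i,u}(a_i)\le2D\pi-(1-\pi)\Delta+2D\alpha_t,\qquad\pi=\pi(t,u).$$
For small $\bar\alpha$ this bounds $s_{t'}-s_t$ by a constant. Also $R_{t'}=O(\alpha_{t'})$, since either $t'=t+L$ or $R_{t'-1}=0$.

By (3), at round $t'$ some player $i$ has a better reply $b$ with $V_{i,t'}(b)\le V_{i,t'}(a_i)$. Suppose nobody revises at the next $L$ opportunities, and then $i$ alone revises. At that point (2) gives
$$V_i(b)-V_i(a_i)\le(2D-L\Delta/2)\alpha_{t'}<0.$$
So she leaves $a_i$, and by (3) she moves to a better reply. Only $L+1$ rounds have passed since $t'$, so the regret is still of the order of the step size. The whole scenario has probability at least $\rho^{2nL+n-1}(1-\rho)$. ∎

*Proof of Theorem 9.* Start at any round with $t\alpha_t\ge1$ and $\alpha_t$ small. With probability $(1-\rho)^n$ all players revise, and then $R_{t+1}=O(\alpha_{t+1})$.

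Now apply Lemma 10 repeatedly. At most $\prod_i|\mathcal A_i|$ applications are needed. Thus, with conditional probability bounded below, play locks at a NE within a bounded amount of intrinsic time. It follows that $s_\tau$ has a geometric tail, uniformly in small $\alpha$. Finally, $s_t\ge\alpha(t-1)$ under fading memory, and $s_t=\log t$ under full memory. ∎

*Proof of Theorem 5(i).* Since $g$ is Lipschitz, (1) gives
$$V_{i,t}(b)=\sum_{r\in b}g_r\Big(\sum_{j\ne i}\zeta_{j,t}(r)\Big)+O(\alpha_t)$$
whenever $t\alpha_t\ge1$. For affine $g$, the main term satisfies (2) with no error. Hence Condition 8 holds. ∎

### B. Rounding Before Averaging

The next algorithm also sends one real number per resource.

**Algorithm 11.** Set $\hat N^i_1(r)=N_r(a_{i,1})$ and
$$\hat N^i_{t+1}(r)=\sum_kw_{ik}\big(\hat N^k_t(r)+N_r(a_{k,t+1})-N_r(a_{k,t})\big).$$
Let $k_{i,t}(r)$ be a point of $\{0,\dots,n-1\}$ nearest to $n\hat N^i_t(r)-N_r(a_{i,t})$. Set $v_{i,1}(r)=c_r(1+k_{i,1}(r))$ and
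$$v_{i,t}(r)=(1-\alpha_t)v_{i,t-1}(r)+\alpha_t\,c_r(1+k_{i,t}(r)).$$
Player $i$ uses $V_{i,t}(b)=\sum_{r\in b}v_{i,t}(r)$.

**Theorem 12.** *In every congestion game without ties, Algorithm 11 has $E\tau=O(1/\alpha)$ as $\alpha\to0$, and $\tau<\infty$ almost surely under full memory.*

*Proof.* Expand the consensus error as in the derivation of (1). After a joint action $a$ has been played for $L$ consecutive rounds, the error is $O(\lambda^L)$. So $k_{i,t}(r)=N_r(a_{-i})$ once $L$ exceeds a constant $L_0$. At most $L_0$ of the terms averaged in rounds $t+1,\dots,t'$ of (2) are therefore wrong. Each is bounded and has weight at most $\alpha_t$. Thus Condition 8 holds. ∎

## V. Traps for Nonaffine Costs

The construction rests on combinations of resources that cancel at every joint action but not at mixed beliefs. For example,
$$P\big(x(a)+x(a')\big)-P(x(a))-P(x(a'))$$
vanishes when $x$ is a point mass. It equals one when $x$ is uniform on $a$, $a'$ and a third action.

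We first use such combinations to let one player read another's empirical distribution, provided that it is spread out. We then choose reading rules that keep it spread out.

### A. Setup

From now on, "time" means intrinsic time. Round $t$ occupies $(s_{t-1},s_t]$, and round 1 occupies $(-\infty,0]$. Writing $a_i(u)$ for the action at time $u$, we have $f_{i,t}=x_i(s_t)$, where
$$x_i(s)=\int_{-\infty}^se^{u-s}\,\Psi(a_i(u))\,du.\tag{4}$$

Play is *$\eta$-regular* on a time interval if rounds last at most $\eta$, each player revises in every subinterval of length $\eta$, and the errors in (1) are at most $\eta$.

**Lemma 13.** *Fix $\eta>0$. Under fading memory there is $c>0$ such that, for small $\alpha$ and given any history up to a time $s\ge\eta$, play is $\eta$-regular for the next $e^{c/\alpha}$ rounds with probability at least $1-e^{-c/\alpha}$. Under full memory, given any history up to round $t_0$, play is $\eta$-regular forever after with probability tending to one as $t_0\to\infty$.*

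*Proof.* The requirements on round lengths and errors hold surely, by (1). Under fading memory, a failure to revise within $T$ rounds has probability at most $nT\rho^{\lfloor\eta/2\alpha\rfloor}$. Under full memory, a failure at any later time has probability at most $\sum_{t\ge t_0}n\rho^{\lfloor\eta t/2\rfloor}$. ∎

Fix $g$ and $n$ as in Theorem 6, and let $\delta>0$ be small. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ and are uniform in the action sets.

Call a probability vector $x$ *diffuse* if $\max_ax(a)\le3\delta$ and
$$\sum_{a:\,x(a)\le\gamma\delta}x(a)^2\ge\frac{\gamma^2\delta}{500}\qquad\text{for all }\gamma\in[\sqrt\delta,1].$$
Write $x(T)=\sum_{a\in T}x(a)$. Let $U_\theta$ be a random set that contains each action independently with probability $\theta$.

**Lemma 14.** *Let $\mu$ be smooth with compact support in $(0,1)$. Let $X_\theta$ be $x(U_\theta)$, or $x(U_\theta\setminus\{a\})$ for some action $a$. Uniformly over diffuse $x$, over $a$, and over intervals $I$ of length at most $3\delta$,*
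$$\int\mu(\theta)\,\mathbb P(X_\theta\in I)\,d\theta=\int_I\mu+o(\delta).$$

The proof is in the appendix. It is essential that the error be of smaller order than the largest atoms of $x$. The small atoms in the definition of diffuseness make this possible.

### B. Resources That Do Not Affect Payoffs

**Lemma 15.** *Let $i\ne j$ and $b\in\mathcal A_i$. Let $F(x)$ be $\pm x_j(a)$ for some $a\in\mathcal A_j$, or the constant $\pm\delta$. There is a finite family of resources with nonnegative weights whose true cost to each player does not depend on the joint action.*

*Moreover, suppose all $x_l$ are diffuse and all load estimates have error at most $\eta\le\delta^2$. Then the perceived costs from this family satisfy:*

*(a) all actions $b'\ne b$ of player $i$ have the same perceived cost, and that of $b$ exceeds it by $F(x)+o(\delta)$;*

*(b) for any other player, the differences between the perceived costs of her actions tend to zero as $\eta\to0$, uniformly in $x$.*

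*Proof.* **Step 1: locating the nonlinearity.** If $g$ is not affine on $(h,h+1)$ for some integer $h\in[0,n-2]$, fix such an $h$ (Case I). Otherwise $g$ is continuous near $[0,n-1]$ and has a kink at an integer in $[1,n-2]$. Let $h$ be that integer minus $1/2$ (Case II).

In both cases the Stieltjes measure $dg$ is not a multiple of Lebesgue measure on $(h,h+1)$. So there is a smooth $\mu$, compactly supported in $(0,1)$, with
$$\int\mu=0,\qquad\int\mu(\xi-h)\,dg(\xi)=1.\tag{5}$$

**Step 2: signed weights.** Describe a resource by the sets $T_l\subseteq\mathcal A_l$ of actions that use it. Among the players other than $i$ and $j$, give $\lfloor h\rfloor$ of them $T_l=\mathcal A_l$. In Case II, give one more a uniformly random subset, meaning that weights are split equally among all her subsets. Give the rest $T_l=\emptyset$. The total load $H$ of these players has mean $h$ and variance $O(\delta)$.

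Put $T_i=\{b\}$, and give $T_j=T$ the signed weight $\phi(T)$. For $F=x_j(a)$ and $F=\delta$ respectively, take
$$\phi(T)=\int\mu(\theta)\big[\mathbb P(U_\theta\cup\{a\}=T)-\mathbb P(U_\theta\setminus\{a\}=T)\big]d\theta,$$
$$\phi(T)=-\delta\int\mu'(\theta)\,\mathbb P(U_\theta=T)\,d\theta.$$
For the opposite sign of $F$, negate $\phi$. Since $\int\mu=\int\mu'=\int\theta\mu'=0$,
$$\sum_{T\ni a'}\phi(T)=\sum_{T\not\ni a'}\phi(T)=0\qquad\text{for every }a'\in\mathcal A_j.\tag{6}$$

At a joint action, all costs depend on $T$ only through whether it contains $j$'s action. By (6), the signed family therefore has zero true cost to everyone.

Now suppose the load estimates are exact. Player $j$'s estimate does not depend on $T$, so (6) makes her perceived costs zero. Each action of the player with a random subset lies in exactly half of her subsets, so she is indifferent. The remaining players other than $i$ use the same resources with all their actions. Player $i$ perceives zero for $b'\ne b$. For $b$ she perceives
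$$\Phi=\sum_T\phi(T)\,E\,g(H+x_j(T)).$$

For $F=x_j(a)$, let $X_\theta=x_j(U_\theta\setminus\{a\})$. Lemma 14 and (5) give
$$\begin{aligned}\Phi&=E\int_{[0,n-1]}\int\mu(\theta)\,\mathbb P\big(\xi-H-x_j(a)\le X_\theta<\xi-H\mid H\big)\,d\theta\,dg(\xi)\\&=x_j(a)\,E\int\mu(\xi-H)\,dg(\xi)+o(\delta)=x_j(a)+o(\delta).\end{aligned}$$
For $F=\delta$, the load $H+x_j(U_\theta)$ has mean $h+\theta$ and variance $O(\delta)$. Since $g$ is continuous almost everywhere, dominated convergence gives
$$\Phi/\delta\to-\int\mu'(\theta)\,g(h+\theta)\,d\theta=1,$$
uniformly over diffuse vectors.

**Step 3: nonnegative weights.** For each resource above, consider the four resources obtained by complementing $T_i$, $T_j$, both or neither. Add the absolute value of its weight to all four. All weights are now nonnegative.

The added part is invariant under complementing the set of $i$, of $j$, or of the player with a random subset. Its true cost to each player is therefore constant. With exact estimates, its perceived cost does not depend on the player's own action.

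**Step 4: estimation errors.** All actions $b'\ne b$ of player $i$ use the same resources of the family, so their perceived costs remain equal.

At true load $z$, an error of size $\eta$ changes $g$ by at most the $dg$-measure of $(z-\eta,z+\eta]$. Sum this against the weights and exchange the sum with the integral over $dg$. Given $H$, the integrand is bounded by a constant times the $|\phi|$-mass of those $T$ for which $x_j(T)$ or $1-x_j(T)$ lies in a given interval of length $2\eta$. Apply Lemma 14 to a smooth majorant of $|\mu|+|\mu'|$. It shows that this mass is $O(\eta)+o(\delta)=o(\delta)$, which proves (a).

In Case II, (b) follows from the uniform continuity of $g$ near $[0,n-1]$. In Case I only player $j$ needs checking. She faces the loads $h+x_i(b)$ and $h+1-x_i(b)$. Both lie within $3\delta$ of an integer, where $g$ is uniformly continuous for small $\delta$. ∎

### C. A Self-Sustaining Rotation

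Let $K=2\lceil\delta^{-2}\rceil$, and label the designated actions by $\mathbb Z_K$. Fix $\epsilon=o(\delta)$ that is at least $\delta^{3/2}$ and at least ten times the error bound in Lemma 15(a). Define
$$S_b(x)=\begin{cases}x(b-1)-x(b+2),&b\text{ even},\\ x(b-2)+x(b)-x(b+1)-\delta,&b\text{ odd}.\end{cases}$$
For players $2,\dots,n$, the *score* of label $b$ is $S_b(x_1)$. For player 1, the score of label $b+1$ is $S_b(x_2)$. Undesignated actions have score zero.

*Move $2p$* takes player 1 from label $p-1$ to label $p$. *Move $2p+1$* does the same for players $2,\dots,n$. Play *rotates up to time $s$* if there are times $\sigma_0<\dots<\sigma_m\le s$ such that:

- The players of move $k$ use label $\lfloor k/2\rfloor$ from $\sigma_k$ until $\sigma_{k+2}$, or until $s$ if $k+2>m$. During $(\sigma_k,\sigma_k+5\epsilon]$ they may also use the preceding label.
- The lags $\ell_k=\sigma_{k+1}-\sigma_k$ satisfy $|\ell_k-\delta|\le\beta_k\epsilon$, where $\beta_k=28,49,7,7$ for $k\equiv0,1,2,3\pmod4$.
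- $s-\sigma_m\le\delta+49\epsilon$.

**Lemma 16.** *Let $\delta$ be small, and suppose play rotates up to $s$ with $m\ge2K+2$. Let $p$ be the label of player $j$'s latest move. Then $x=x_j(s)$ is diffuse. Moreover, $\max\{S_{p-1}(x),S_p(x)\}$ exceeds zero, and every other $S_b(x)$, by at least $\delta/2$.*

*Proof.* Let $k$ be her latest move. The time before her last $K$ moves has weight at most $e^{-K\delta}\le\delta^2$ in (4). Hence
$$x(p-q)=\big(2\delta+O(\epsilon)\big)\,e^{-(s-\sigma_{k-2q})}+O(\delta^2),\qquad1\le q<K,\tag{7}$$
and $y:=x(p)\le2\delta+O(\epsilon)$. So all weights are at most $3\delta$.

Let $\gamma\in[\sqrt\delta,1]$. At least $1/(3\delta)$ of the exponential factors in (7) lie in $[\gamma/12,\gamma/4]$. The corresponding weights lie in $[\gamma\delta/12,\gamma\delta]$, and their squares sum to at least $\gamma^2\delta/432$. Thus $x$ is diffuse.

By (7), labels $p-1,\dots,p-4$ have weight $2\delta+O(\epsilon)$, and labels $p+1,\dots,p+4$ have weight $O(\delta^2)$. Up to $O(\epsilon)$, the nearby scores are as follows.

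| | $S_{p-2}$ | $S_{p-1}$ | $S_p$ | $S_{p+1}$ | $S_{p+2}$ |
|---|---|---|---|---|---|
| $p$ odd | $\delta$ | $2\delta$ | $\delta+y$ | $y$ | $y-\delta$ |
| $p$ even | $2\delta-y$ | $3\delta-y$ | $2\delta$ | $\delta$ | $0$ |

For any other $b$, the weights of $b-2,\dots,b+2$ agree up to $O(\epsilon)$ by (7). Hence $S_b\le\delta+O(\epsilon)$. The claim follows because $\epsilon=o(\delta)$. ∎

**Lemma 17.** *Let $\delta$ be small. Suppose play rotates up to $s^*=\sigma_m+\delta/2$, with $m=2K+2$. Then it keeps rotating as long as the following two conditions hold:*

- *play is $\epsilon$-regular;*
- *whenever all $x_j$ are diffuse, a revising player chooses an action whose score is less than $\epsilon$ below her best score.*

*Proof.* We argue by induction over rounds, so Lemma 16 is available at each revision.

Consider move $k$. Let $p=\lfloor k/2\rfloor$, and let $j\in\{1,2\}$ be a player of that move. The players whose scores depend on $x_j$ are exactly those of move $k+1$. Between $\sigma_k$ and $\sigma_{k+2}$, Lemma 16 restricts their choices to the old and the new label of move $k+1$. They choose the old label if $d_k\le-\epsilon$ and the new label if $d_k\ge\epsilon$, where
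$$d_k=S_p(x_j)-S_{p-1}(x_j)=\begin{cases}x_j(p)-\delta,&p\text{ odd},\\ x_j(p)-x_j(p+2)-x_j(p-3)+\delta,&p\text{ even}.\end{cases}$$

On this interval, (4) and $\delta^2=o(\epsilon)$ give
$$|x_j(p)-(s-\sigma_k)|\le6\epsilon,\qquad|x_j(p-3)-\ell_{k-6}-\ell_{k-5}|\le6\epsilon,\qquad x_j(p+2)\le\epsilon.\tag{8}$$
In particular, $d_k(s)=s-\sigma_k-\delta+O(\epsilon)$. So at time $s^*$ we have $d_{m-1}>\epsilon$ and $d_m<-\epsilon$, which starts the induction.

For $k\ge m$, let $\sigma_{k+1}$ be the first time after $\sigma_k$ at which $d_k=-\epsilon$. Until then, the players of move $k+1$ keep their old label. After $\sigma_k+5\epsilon$, player $j$ uses $p$, so $d_k$ increases at rate $1+O(\delta)\ge1/2$. Hence $d_k\ge\epsilon$ from $\sigma_{k+1}+4\epsilon$ until $\sigma_{k+2}$. By regularity, all players of move $k+1$ have adopted the new label by $\sigma_{k+1}+5\epsilon$. They keep it until $\sigma_{k+3}$, because $d_{k+2}<-\epsilon$ on $[\sigma_{k+2},\sigma_{k+3})$.

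It remains to bound the lag. If $k\equiv2,3\pmod4$, then $p$ is odd, and (8) gives $|\ell_k-\delta|\le7\epsilon$. Otherwise (8) gives
$$|\ell_k-\delta|\le(14+\beta_{k-6}+\beta_{k-5})\,\epsilon.$$
The right side is $28\epsilon$ for $k\equiv0$ and $49\epsilon$ for $k\equiv1$, as required. ∎

### D. Proofs of the Main Theorems

*Proof of Theorem 6.* Fix $\delta$ small enough for Lemmas 15–17. This choice depends only on $g$ and $n$.

Each score has at most four terms. For each designated action, add the families of Lemma 15 that realize the negatives of these terms, and multiply all their weights by $M$. This defines $\Gamma'$ and proves (a).

The perceived costs of the original resources are bounded. Take $M$ large, and then $\eta\le\delta^2$ small. When all $x_j$ are diffuse and the errors are at most $\eta$, the quantity $-V_i(b)/M$ is the sum of the score of $b$, a term independent of $b$, and an error smaller than $\epsilon/2$. So the second condition of Lemma 17 holds during $\eta$-regular play.

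For the opening, put $\sigma_k=\sigma_0+k\delta$ for $k\le2K+2$. Prescribe move $k$ in the first round that starts at or after $\sigma_k$, and end the opening at $s^*$. Take $\sigma_0=1$ under fading memory, and $\sigma_0$ large under full memory. Lemmas 13 and 17 now give (b) and (c). ∎

To prove Theorem 5(ii), we add players who enforce the opening.

*Proof of Theorem 5(ii).* Choose $n$ so that $g$ is not affine on $(0,n-1)$. Let $\Gamma$ give each player $K$ designated actions and one further action $\star$. Each action uses its own private resource. The weights are distinct, and $\star$ is the cheapest. Form $\Gamma'$ as above.

**The timers.** Choose $\xi>0$ in the support of $dg$, and $\sigma_0\ge1$ with $\xi e^{\sigma_0}\epsilon>1$. Define $\sigma_k$ and $s^*$ as in the opening above. Fix an integer $\nu\ge\xi e^{s^*+1}$, and put
$$G(s)=\sum_{k=1}^{\nu}g(ke^{-s}).$$
This function is nonincreasing. For $s\in[\sigma_0,s^*]$, the interval $(\xi e^{s+\epsilon},\xi e^{s+2\epsilon})$ contains an integer $k\le\nu$. Therefore $G(s+\epsilon)>G(s+2\epsilon)$.

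Add $\nu$ players, called timers, with actions *on* and *off*. They start at *on*. The action *off* uses no resources, while *on* will use resources of positive weight. So *off* is strictly dominant in both true and perceived costs. If play is $\eta$-regular from time $\eta$, each timer's weight on *on* at time $s$ lies in $[e^{-s},e^{2\eta-s}]$.

**The schedule.** Fix an original player. Let $t_1<\dots<t_Q$ be the times of her moves in the opening, and let $t_{Q+1}=s^*$. Give her $Q+1$ new actions, of *ranks* $0,\dots,Q$, that copy the successive designated actions she uses in the opening. A copy has the same label and uses the same resources of $\Gamma'$ as its original. All her original actions have rank $Q+1$.

For each $u=1,\dots,Q+1$, choose $\kappa_u$ in the middle third of the interval $(G(t_u+2\epsilon),G(t_u+\epsilon))$. Then add the following resources.

- For each $k\le\nu$, a resource of weight $M'$, used by her actions of rank at least $u$ and by the action *on* of timers $1,\dots,k$.
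- A resource of weight $M'\kappa_u/g(0)$, used only by her actions of rank below $u$.

Let $\eta$ be small. At times $s\le t_u$, the first group has total perceived cost at least $M'G(t_u+\epsilon)$. At times $s\ge t_u+3\epsilon$, it has total perceived cost at most $M'G(t_u+2\epsilon)$. The perceived cost of the last resource tends to $M'\kappa_u$ as $\eta\to0$.

Thus raising the rank from $u-1$ to $u$ is costly before $t_u$ and profitable after $t_u+3\epsilon$, with margins proportional to $M'$. Take $M'$ so large that these margins exceed all perceived cost differences in $\Gamma'$. Then a revising player chooses rank $0$ before $t_1$. She chooses rank $u-1$ or $u$ during $(t_u,t_u+3\epsilon)$, and rank $u$ from then until $t_{u+1}$, or forever if $u=Q+1$.

**The trap.** Identify copies with their labels. Regular play then rotates up to $s^*$. During $[s^*,s^*+3\epsilon]$, a revising player chooses either her last copy or an original action with nearly maximal score. By Lemma 16 and (8), both carry her current label. Afterwards she chooses among original actions, on which the new resources impose equal costs. So Lemma 17 applies, and $\star$ is not played after $\sigma_0$ while play remains regular.

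**The true game.** Once the timers are *off*, raising the rank is always profitable, since $\nu g(0)<\kappa_u$. Among the original actions, $\star$ is strictly best. Iterated strict dominance therefore leaves one joint action, in which every original player uses $\star$. Choosing the $\kappa_u$ outside finitely many hyperplanes removes all ties.

Lemma 13 now gives the claim for fading memory. Under full memory, there is positive probability that nobody revises during the first $t_0$ rounds. The empirical distributions are then unchanged. Measure time from round $t_0$, and apply Lemma 13 with $t_0$ large. ∎

## VI. Two Small Examples

The general construction uses very many resources. Failure already occurs in small games.

### A. Rounded Loads

Consider Algorithm 3 with the rounding rule of [1] and $W=J$. Estimates are then exact from round 2 on.

Players 1 and 2 choose from $\{0,1\}$, and player 3 chooses *in* or *out*. The resources are as follows.

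- Four resources $r_{ab}$, $a,b\in\{0,1\}$. Resource $r_{ab}$ is used by action $a$ of player 1, action $b$ of player 2, and *in*. It costs 12 with three users and 0 otherwise.
- For $i=1,2$, a resource used by action 1 of player $i$ and by *in*. It costs 2 with two users and 0 otherwise.
- Private resources, costing 1 for each action 0 and 8 for *out*.

Since *in* always costs at least 12, *out* is strictly dominant. The unique NE is $(1,1,\textit{out})$.

Let $x_1,x_2$ be the empirical weights on action 1, let $\bar x$ be their mean, and let $y$ be the weight on *in*. Players 1 and 2 prefer action 1 exactly when $y<1/2$. If $1/4<\bar x<3/4$ and $|x_1-x_2|<1/2$, player 3 perceives every $r_{ab}$ as free, and so prefers *in*.

Start at $(0,0,\textit{out})$. Players 1 and 2 have the same best response, so $e_t=a_{1,t}-a_{2,t}$ satisfies $E[e_{t+1}\mid\text{past}]=\rho e_t$ for $t\ge2$. Up to $O(\alpha_t)$, the difference $x_1-x_2$ is therefore a sum of bounded martingale differences whose squared coefficients sum to $O(\alpha_t)$. By Azuma's inequality, $|x_1-x_2|<1/2$ in round $t$ except with probability $O(e^{-c/\alpha_t})$.

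Suppose this inequality holds throughout, and play is $\eta$-regular. Consider an excursion of $\bar x$ into $(1/4,3/4)$ from below. Player 3 is *in* after time $\eta$, and $y\ge1/2$ after a further $\log2$. After a further $\eta$, both other players use action 0 for the rest of the excursion. Hence, for small $\eta$,
$$\bar x\le1-\tfrac38e^{-2\eta}<\tfrac34.$$
Settling would bring $\bar x$ to $3/4$ within time $\log4$. By Lemma 13 and a union bound, both probability bounds of Theorem 5(ii) hold for this game and network. Under full memory we again condition on a long initial pause.

### B. Quadratic Costs

Let $g(z)=(1+z)^2$ for $z\ge0$, and take two roads $r,r'$ of weights 5 and 4. Player 1 uses either $r$, or $r'$ together with a private resource of weight $25/16$. Player 2 uses either both roads or a private bypass of weight $81/4$.

Using both roads costs her 21 or 24, so the bypass is strictly dominant. The unique NE is $(r,\text{bypass})$.

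Let $x$ be player 1's empirical weight on $r$, and let $y$ be player 2's weight on the roads. Player 1 prefers $r$ when $y<1/4$, and $r'$ when $y>1/4$. Player 2 perceives the roads to cost
$$5(1+x)^2+4(2-x)^2=20+9\big(x-\tfrac13\big)^2,$$
and so prefers them when $1/6<x<1/2$.

Start with $x=0$. During $\eta$-regular play, the same excursion argument gives
$$x\le1-\tfrac56\cdot\tfrac34+O(\eta)<\tfrac12.$$
So both probability bounds of Theorem 5(ii) hold for this $2\times2$ game, for every $W$.

## VII. Conclusion

Among the perceived costs in Assumption 4, best response to average congestion tolerates long memory exactly when the cost is affine. In every other case, its behavior depends on how the game is represented by resources, and not only on the payoffs. Tracking current loads and averaging their costs removes the problem without increasing the dimension of the messages.

We have not optimized the size of the general construction, or the dependence of the constants on the game and the network. Our traps use actions with several resources. Whether traps exist when every action is a single resource, as in the target assignment problem of [1], remains open.

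## Appendix

We use Selberg's approximation of intervals [11]. For every bounded interval $I$ and every $\Omega>0$, there are continuous integrable functions $\psi_-\le\mathbf 1_I\le\psi_+$ with $\int|\psi_\pm-\mathbf 1_I|=2\pi/\Omega$ whose Fourier transforms $\int\psi_\pm(u)e^{\mathrm i\omega u}du$ vanish for $|\omega|>\Omega$.

Smoothing by such functions is a standard route to local limit theorems. The random-subset weights in Lemma 15 are signed combinations of the semivalues of cooperative game theory [12], and related asymptotics for weighted majority games appear in [13].

*Proof of Lemma 14.* By linearity we may assume $\mu\ge0$. Put
$$\chi(\omega)=\int\mu(\theta)\,Ee^{\mathrm i\omega X_\theta}\,d\theta,\qquad\hat\mu(\omega)=\int\mu(\theta)\,e^{\mathrm i\omega\theta}\,d\theta.$$
We first show that, for each fixed $\Lambda\ge1$ and uniformly in $x$ and $a$,
$$\int_{|\omega|\le\Lambda/\delta}|\chi-\hat\mu|\,d\omega\to0.\tag{9}$$

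**Bounded frequencies.** Since $E|X_\theta-\theta|^2=O(\delta)$, we have $\chi\to\hat\mu$ uniformly on bounded sets.

**Frequencies $1\le|\omega|\le\delta^{-3/5}$.** Here $|\omega|x(b)\le3\delta^{2/5}$ for every $b$. So $Ee^{\mathrm i\omega X_\theta}=e^{\mathrm i\omega\theta}e^{Z(\theta)}$, where
$$Z(\theta)=\sum_{b\ne a}\Big[\log\big(1+\theta(e^{\mathrm i\omega x(b)}-1)\big)-\mathrm i\omega\theta x(b)\Big]-\mathrm i\omega\theta x(a).$$
If no action is removed, the sum runs over all $b$ and the last term is absent.

The first two $\theta$-derivatives of each bracket are $O(\omega^2x(b)^2)$. Hence $|Z'|+|Z''|=O(1+\omega^2\delta)$. Also $|e^Z|\le1$. Two integrations by parts give
$$|\chi(\omega)|=O\big((1+\omega^2\delta)^2/\omega^2\big)=O(\omega^{-2}+\omega^2\delta^2).$$
The first term is integrable at infinity. The second integrates to $O(\delta^{1/5})$ over this range.

**Frequencies $\delta^{-3/5}\le|\omega|\le\Lambda/\delta$.** For $\theta$ in the support of $\mu$ and $|u|\le1$, we have $|1-\theta+\theta e^{\mathrm iu}|\le e^{-cu^2}$ for some $c>0$. Apply this to the atoms with $x(b)\le\delta/\Lambda$. By diffuseness, their squares sum to at least $\delta/(1000\Lambda^2)$ for small $\delta$, even after $a$ is removed. Thus
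$$|\chi(\omega)|=O\big(e^{-c'\delta^{-1/5}}\big),$$
where $c'>0$ depends on $\Lambda$ and $\mu$. The integral of $|\chi|$ over this range tends to zero.

Since $\hat\mu$ is integrable, the three estimates prove (9).

Now take $\psi_\pm$ with $\Omega=\Lambda/\delta$. Their $L^1$ norms are $O(\delta)$. By Fourier inversion and (9),
$$\int\mu(\theta)\,E\psi_\pm(X_\theta)\,d\theta=\int\mu\,\psi_\pm+o(\delta).$$
Therefore
$$\Big|\int\mu(\theta)\,\mathbb P(X_\theta\in I)\,d\theta-\int_I\mu\Big|\le\frac{2\pi\|\mu\|_\infty\,\delta}{\Lambda}+o(\delta).$$
Since $\Lambda$ is arbitrary, the lemma follows. ∎
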